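\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\LARGE \bf A Multiplicative Ergodic Theorem and Local Stable Manifolds for Regular Bidirectional Discrete-Time Dynamics\\[20pt]}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract.}
We extend the theorems of Oseledets and Pesin to dynamics that define a map in neither direction of time. For a stationary ergodic system $E_kz_{k+1}=F_kz_k$ with log-integrable norms, in which both matrices may be singular, we construct Lyapunov exponents in $[-\infty,+\infty]$ and an invariant splitting. The only further hypothesis is a regularity condition, which for constant matrices says that $\det(\mu E-F)\not\equiv0$. Nonlinear implicit systems with such a linearization and tempered derivatives have smooth local stable manifolds. We apply this to optimal control of a smooth plant that contracts in the state, with controls in a box and an arbitrary smooth running cost. Add to the cost independent, identically distributed linear prices on the controls, however small, with a density of bounded variation. Then almost surely the Pontryagin dynamics is hyperbolic along the optimal trajectory, and the optimal cost and feedback are smooth on an open set of full measure. No convexity, detectability or invertibility is assumed.

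\vspace{8pt}
\noindent
{\small \bf AMS numbers: 37H15, 37D10, 37D25, 49L20, 93C55}

\section{Introduction}

The Pontryagin equations of a discrete-time optimal control problem run in two directions: the past determines the state and the future determines the costate. When zero is a closed loop eigenvalue they define a map in neither direction. Navasca \cite{Na03} showed that a hyperbolic equilibrium of such a bidirectional dynamics still has a local stable manifold. She deduced that the Dynamic Programming Equations (DPE) have a smooth local solution, which justifies the series method of Al'brekht \cite{Al61}. Two questions follow. Optimal trajectories need not approach an equilibrium, so is there a stable manifold along a general recurrent trajectory? And do the DPE have smooth solutions without the convexity and detectability that make the equilibrium hyperbolic, and beyond a small neighborhood?

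For maps the first question is answered by the theorems of Oseledets \cite{Os68}, Pesin \cite{Pe76} and Ruelle \cite{Ru79}. Froyland, Lloyd and Quas \cite{FLQ10} obtained the Oseledets splitting for $z_{k+1}=F_kz_k$ with singular $F_k$, which is still a map in one direction. For relations and implicit equations, invariant manifolds are known at fixed points and under uniform hyperbolicity conditions (\cite{MS96}, \cite{Sa99}, \cite{Ch02}, \cite{LL12}). The treatments of random Riccati equations in \cite{Bo93} and of ergodic determinants in \cite{De11} use invertible transfer matrices. We know of no Oseledets or Pesin theorem for a general dynamics that is singular in both directions. There is then no product of transfer matrices from which to define the exponents.

Our main results, Theorems \ref{met} and \ref{smt}, supply both theorems for stationary ergodic systems that satisfy the usual integrability and smoothness bounds and are regular. Regularity means that the determinants of two-point boundary value problems do not all decay faster than exponentially. It holds for every map and for every linear-quadratic Hamiltonian dynamics with nonnegative weights, and without it the exponents can fail to exist. The proof uses the fact, known in representation theory \cite{Ne96}, that a linear relation acts on the exterior algebra by an ordinary linear operator. We apply \cite{FLQ10} to this action and recover a splitting of the relation itself. The nonlinear step follows the sequence space method of Perron and Irwin \cite{Ir70}.

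Theorem \ref{dpethm} answers the second question for plants that contract in the state, with controls in a box, after an arbitrarily small random linear perturbation of the cost. The perturbation is known in advance, so each realization is a deterministic problem. Almost surely the DPE have a classical solution on an open set of full measure. The closest earlier work concerns randomly forced mechanical systems on a torus. There E, Khanin, Mazel and Sinai \cite{EKMS} and Khanin and Zhang \cite{KZ} proved that the global minimizer is hyperbolic and that the value function is smooth near it, and Iturriaga, Khanin and Zhang \cite{IKZ} proved exponential convergence. We follow them in identifying the graph of the costate with a Pesin manifold. Their proofs use a twist diffeomorphism. In our setting, which does not include the torus, there may be fewer controls than states, the constraints may be active and the plant may be singular, so no such diffeomorphism is available.

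Section 2 defines regularity and the exponents, and Section 3 contains two preliminary lemmas. In Section 4 we diagonalize the linear dynamics and construct the stable manifold. Section 5 examines the regularity condition and the Hamiltonian case. Section 6 treats the DPE.

\section{Bidirectional Dynamics in an Ergodic Environment}

Let $\theta$ be an invertible ergodic measure preserving transformation of a standard probability space $(\Omega,\PP)$. For a function $g$ on $\Omega$ we write $g_k=g(\theta^k\omega)$. All assertions hold for almost every $\omega$, and a prime denotes a transpose. We study
\begin{equation}\label{nonlin}
\Phi(\theta^k\omega;z_k,z_{k+1})=0,\qquad z_k\in\R^d,
\end{equation}
where $\Phi$ is measurable with values in $\R^d$ and $\Phi(\omega;0,0)=0$. An autonomous relation takes this form when $\PP$ is an ergodic measure on its bi-infinite orbits and $z_k$ is the deviation from the orbit $\omega$. The linearization is
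\begin{equation}\label{lin}
E_kz_{k+1}-F_kz_k=0.
\end{equation}
We always assume that $\log^+\|E\|$ and $\log^+\|F\|$ are integrable.

Identify $\Lambda^d\R^d$ with $\R$ and let matrices act on multivectors factor by factor. For $0\le p\le d$ define $\Gamma_p=\Gamma_p(E,F)$ on $\Lambda^p\R^d$ and its adjoint $\Gamma_p^*$ on $\Lambda^{d-p}\R^d$ by
\begin{equation}\label{gamma}
\Gamma_pv\wedge w=Fv\wedge Ew=v\wedge\Gamma_p^*w.
\end{equation}
These operators are polynomial in $(E,F)$. For invertible matrices,
\[\Gamma_p=(\det E)\,\Lambda^p(E^{-1}F),\qquad \Gamma_p^*=(\det F)\,\Lambda^{d-p}(F^{-1}E).\]
Put $\Gamma_p^{(k)}=\Gamma_p(E_{k-1},F_{k-1})\cdots\Gamma_p(E_0,F_0)$ and $n_p=\|\Gamma_p^{(k)}\|$. We use three facts.
\begin{enumerate}
\item[(P1)] $\Gamma_p$ and $\Gamma_p^*$ preserve the closed cones of decomposable multivectors.
\item[(P2)] $n_q^{\,r-p}\ge n_p^{\,r-q}n_r^{\,q-p}$ for $p<q<r$. For $0<p<d$ the two largest singular values of $\Gamma_p^{(k)}$ have product $n_{p-1}n_{p+1}$.
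\item[(P3)] Let $v=v_1\wedge\dots\wedge v_p$ and $w=w_1\wedge\dots\wedge w_{d-p}$. Up to sign, $\Gamma_p^{(k)}v\wedge w$ is the determinant of the equations (\ref{lin}) at times $0,\dots,k-1$, where $z_0$ is an unknown combination of the $v_i$ and $z_k$ is an unknown combination of the $w_i$.
\end{enumerate}
By continuity it suffices to check these for invertible matrices. Then $\Gamma_p^{(k)}=\Delta\,\Lambda^p\mathcal T$, where $\Delta=\prod\det E_j$ and $\mathcal T$ is the transfer matrix. So $n_p$ is $|\Delta|$ times the product of the $p$ largest singular values of $\mathcal T$, which gives (P2). Property (P1) is clear, and (P3) follows by eliminating $z_1,\dots,z_{k-1}$.

By the subadditive ergodic theorem the limits
\[L_p=\lim_{k\to\infty}\frac1k\log\|\Gamma_p^{(k)}\|\in[-\infty,\infty)\]
exist and are constant.

\begin{definition}
The system (\ref{lin}) is regular if $L_p>-\infty$ for some $p$.
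\end{definition}

For a regular system, (P2) shows that $L_p$ is finite exactly on an interval $p_-\le p\le p_+$ and is concave there. We define the \emph{exponents} $\chi_1\ge\dots\ge\chi_d$ by
\[\chi_j=\begin{cases}+\infty,&j\le p_-,\\ L_j-L_{j-1},&p_-<j\le p_+,\\ -\infty,&j>p_+.\end{cases}\]

We will use the following theorem \cite[Theorem 4.1]{FLQ10}. Let $M(\omega)$ be square matrices, possibly singular, with $\log^+\|M\|$ integrable. Their exponents are the growth rates in $[-\infty,\infty)$ of the singular values of $M_{k-1}\cdots M_0$. Then the space is a direct sum of measurable subspaces $V_\chi(\omega)$, one for each distinct exponent and of dimension its multiplicity. One has $M(\omega)V_\chi(\omega)\subset V_\chi(\theta\omega)$, with equality if $\chi>-\infty$, and every nonzero vector of $V_\chi$ has forward growth rate $\chi$.

For finite $\chi$, Birkhoff's theorem shows that $\log|\det M|_{V_\chi}|$ is integrable, hence so is $\log^+\|(M|_{V_\chi})^{-1}\|$. By the classical two-sided theorem \cite{Os68}, nonzero orbits in $V_\chi$ then satisfy $k^{-1}\log|z_k|\to\chi$ also as $k\to-\infty$.

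\section{Two Preliminary Lemmas}

A measurable function $K\ge1$ is \emph{tempered} if $k^{-1}\log K_k\to0$ as $k\to\pm\infty$. Sums, products and positive powers of tempered functions are tempered. The letter $K$ denotes a tempered function that may change from line to line, and we also call a quantity tempered if its norm is bounded by one.

\begin{lemma}\label{temper}
(a) Let $g$ be finite and measurable. If the positive or the negative part of $g\circ\theta-g$ is integrable, then $g_k/k\to0$ as $k\to\pm\infty$.

(b) If $K$ is tempered and $\epsilon>0$, then $\sum_{j\in\Z}e^{-\epsilon|j|}K_j$ is tempered.

(c) If $\log^+\|M\|$ is integrable and all exponents of $M$ are less than $\chi$, then $\sup_{k\ge0}e^{-\chi k}\|M_{k-1}\cdots M_0\|$ is tempered.
\end{lemma}

\begin{proof}
By Birkhoff's theorem $(g_k-g_0)/k$ converges almost surely in the extended reals. It tends to $0$ in probability, which gives (a). For the rest, apply (a) to the logarithm $g$ of the function in question. In (b) we have $|g\circ\theta-g|\le\epsilon$, and in (c) we have $g-g\circ\theta\le|\chi|+\log^+\|M\|$.
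\end{proof}

The second lemma is needed only in Section 6. It is a weighted form of the Alexandrov--Bakelman--Pucci contact set argument, proved with Minty's parametrization \cite{Mi62}.

\begin{lemma}\label{abp}
Let $g$ be continuous on $[-1,1]^q$. Let $\xi_1,\dots,\xi_q$ be independent with a density $\rho$ of total variation $\nu<\infty$, and let $0<2\nu\eta_i<1$. With probability at least $\prod(1-2\nu\eta_i)$ there is a point $u\in[-1,1]^q$ such that
\begin{equation}\label{quad}
g(w)+\xi'w\ge g(u)+\xi'u+\tfrac12\sum\eta_i(w_i-u_i)^2\quad\text{for all }w\in[-1,1]^q.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the closed set of those $\xi$ for which such a point $u=u(\xi)$ exists. The point is unique. Put $\eta=\diag(\eta_i)$ and $\Theta(\xi)=\xi+\eta u(\xi)$.

The map $\Theta$ sends $\mathcal G$ onto $\R^q$. Indeed, given $\zeta$, let $u$ minimize $g(w)+\zeta'w-\frac12w'\eta w$. Then (\ref{quad}) holds with $\xi=\zeta-\eta u$.

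Adding (\ref{quad}) for two points of $\mathcal G$ gives $\Delta\xi'\Delta u\le-\Delta u'\eta\,\Delta u$ for their differences. Hence $\Delta\Theta'\eta^{-1}\Delta\Theta\le\Delta\xi'\eta^{-1}\Delta\xi$. So $\Theta$ is $1$-Lipschitz in a Euclidean norm and does not increase Lebesgue measure. Comparing level sets gives $\int_{\mathcal G}\varphi\circ\Theta\ge\int_{\R^q}\varphi$ for Borel $\varphi\ge0$.

Take $\varphi(\zeta)=\prod\rho_{\eta_i}(\zeta_i)$, where $\rho_t(s)=\inf_{|y-s|\le t}\rho(y)$. Then $\prod\rho(\xi_i)\ge\varphi(\Theta(\xi))$. Finally, $\rho(s)-\rho_t(s)$ is at most the variation of $\rho$ on $[s-t,s+t]$, so $\int\rho_t\ge1-2\nu t$.
\end{proof}

\section{The Splitting and the Local Stable Manifold}

\subsection{Diagonalization of the Linear Dynamics}

\begin{theorem}\label{met}
Let (\ref{lin}) be regular. Let $\gamma\in\R$ not be an exponent, and let $p$ be the number of exponents greater than $\gamma$. There are a measurable splitting $\R^d=Z^u(\omega)\oplus Z^s(\omega)$, with $\dim Z^u=p$ and tempered projections, and linear maps
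\[M(\omega):Z^s(\omega)\to Z^s(\theta\omega),\qquad N(\omega):Z^u(\theta\omega)\to Z^u(\omega),\]
with $\log^+\|M\|$ and $\log^+\|N\|$ integrable, such that the following hold.

(a) The map $J(\omega):Z^s(\theta\omega)\times Z^u(\omega)\to\R^d$, $J(s,t)=Es-Ft$, has a tempered inverse, and for all $z_k,z_{k+1}\in\R^d$
\begin{equation}\label{normal}
E_kz_{k+1}-F_kz_k=J_k\big(z_{k+1}^s-M_kz_k^s,\ z_k^u-N_kz_{k+1}^u\big).
\end{equation}

(b) The exponents of $M$ are $\chi_{p+1},\dots,\chi_d$. Those of $N$, as a cocycle over $\theta^{-1}$, are $-\chi_p,\dots,-\chi_1$.

(c) The system (\ref{lin}) decouples along a measurable splitting $\R^d=\bigoplus V_\chi(\omega)$, where $\dim V_\chi$ is the multiplicity of the exponent $\chi$. For finite $\chi$ it is an invertible recursion on $V_\chi$, whose nonzero solutions satisfy $k^{-1}\log|z_k|\to\chi$ as $k\to\pm\infty$. On $V_{-\infty}$ it is a forward recursion and on $V_{+\infty}$ a backward recursion, each decaying faster than exponentially in its own direction.
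\end{theorem}

\begin{proof}
\emph{Step 1: the subspaces.} The number $L_p$ is finite. If $0<p<d$, then by (P2) the second exponent of the cocycle $\Gamma_p$ is
\[L_{p-1}+L_{p+1}-L_p=L_p-(\chi_p-\chi_{p+1})<L_p.\]
So its top exponent is simple, as it trivially is when $p=0$ or $p=d$. By \cite{FLQ10} there is a measurable unit vector $\sigma^u(\omega)\in\Lambda^p\R^d$ with
\[\Gamma_p\sigma^u_0=c_0\,\sigma^u_1,\]
and a complementary hyperplane $Y(\omega)$ of vectors with growth rate less than $L_p$. Since $\log^+|c|$ is integrable, Birkhoff's theorem shows that $\log|c|$ is integrable with mean $L_p$.

Some decomposable vector lies outside $Y(\omega)$. Its iterates are decomposable by (P1), and their angle with the line of $\sigma_k^u$ tends to zero. The distance from $\sigma_k^u$ to the decomposable cone is thus a stationary sequence tending to zero, so it vanishes. Let $Z^u$ be the $p$-plane of $\sigma^u$.

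The adjoint $\Gamma_p^*$ is a cocycle over $\theta^{-1}$ with the same exponents. The same argument gives a decomposable unit vector $\sigma^s\in\Lambda^{d-p}\R^d$ with
\[\Gamma_p^*\sigma_1^s=\tilde c_0\,\sigma_0^s,\qquad\int\log|\tilde c|\,d\PP=L_p.\]
Let $Z^s$ be its plane. For $y\in Y(\omega)$ we have
\[\Gamma_p^{(k)}y\wedge\sigma_k^s=\tilde c_0\cdots\tilde c_{k-1}\;y\wedge\sigma_0^s.\]
The left side grows at a rate less than $L_p$, so $y\wedge\sigma_0^s=0$. As $\sigma^s\neq0$, it follows that $\psi=\sigma^u\wedge\sigma^s\ne0$. Therefore $\R^d=Z^u\oplus Z^s$. By (\ref{gamma}),
\begin{equation}\label{detJ}
F_0\sigma_0^u\wedge E_0\sigma_1^s=c_0\psi_1=\tilde c_0\psi_0.
\end{equation}
Hence $\log|\psi_1|-\log|\psi_0|$ is integrable. By Lemma \ref{temper}, $1/\psi$ and $1/c$ are tempered. So the projections are tempered. The left side of (\ref{detJ}) is $\pm\det J$ in orthonormal bases, so $J^{-1}$ exists and is tempered.

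\emph{Step 2: invariance.} Let $z\in Z_0^s$ and write $Fz=Es-Ft$ with $s\in Z_1^s$ and $t\in Z_0^u$. Suppose $t\ne0$. Complete it to a basis $t,t_2,\dots,t_p$ of $Z_0^u$ and put $v=(z+t)\wedge t_2\wedge\dots\wedge t_p$. Since $F(z+t)\in EZ_1^s$, we have $Fv\wedge E\sigma_1^s=0$. But by (\ref{gamma}) this number equals
\[\tilde c_0\,v\wedge\sigma_0^s=\tilde c_0\;t\wedge t_2\wedge\dots\wedge t_p\wedge\sigma_0^s\ne0.\]
So $t=0$, and $Mz=s$ defines a linear map with $EM=F$ on $Z_0^s$. Exchanging the roles of $E$ and $F$ gives $N$ with $FN=E$ on $Z_1^u$. These two identities give (\ref{normal}).

Let $e$ be the least singular value of $E$ on $Z_1^s$. By (\ref{gamma}),
\[|\tilde c|\le\|F\|^p\,|E\sigma_1^s|\le\|F\|^p\|E\|^{d-p-1}e.\]
Thus $\|M\|\le\|F\|/e\le(\|E\|+\|F\|)^d/|\tilde c|$. Likewise $\|N\|\le(\|E\|+\|F\|)^d/|c|$. This proves the integrability.

\emph{Step 3: the exponents.} Let the columns of $\Psi(\omega)$ be orthonormal bases of $Z^u$ and $Z^s$, and write $M$ and $N$ in these bases. Step 2 says that
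\[E\Psi_1=\tilde J\diag(N,I),\qquad F\Psi_0=\tilde J\diag(I,M),\]
where $\det\tilde J=\pm c_0\det\Psi_1$ by (\ref{detJ}). For every $r$ it follows that
\[\Gamma_r(E,F)\,\Lambda^r\Psi_0=\pm c_0\,\Lambda^r\Psi_1\,\Gamma_r\big(\diag(N,I),\diag(I,M)\big).\]
Under a fixed isometry the last factor is
\[\bigoplus_{j-i=r-p}(\Lambda^iN)'\otimes\Lambda^jM.\]
Indeed, for invertible $N$ that factor is $(\det N)\Lambda^r(N^{-1}\oplus M)$, and the Hodge star identifies $(\det N)\Lambda^{p-i}N^{-1}$ with $(\Lambda^iN)'$. Both formulas extend to singular $N$ by continuity.

Let $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\ge\beta_2\ge\cdots$ be the exponents of $M$ and $N$. Since $\Psi^{\pm1}$ is tempered,
\[L_r=L_p+\max_{j-i=r-p}(\alpha_1+\dots+\alpha_j+\beta_1+\dots+\beta_i).\]
If $0<p<d$, the case $r=p$ gives $\alpha_1+\beta_1\le0$. So the maximum is always attained with $i=0$ or $j=0$. Hence $L_{p+j}-L_p=\alpha_1+\dots+\alpha_j$ and $L_{p-i}-L_p=\beta_1+\dots+\beta_i$, which is (b). Part (c) follows by applying \cite{FLQ10}, and the remark at the end of Section 2, to $M$ and to $N$.
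\end{proof}

\subsection{The Nonlinear Dynamics}

Let $\ell_\gamma$ be the Banach space of sequences $(z_k)_{k\ge0}$ with $\|z\|_\gamma=\sup e^{-\gamma k}|z_k|<\infty$.

\begin{theorem}\label{smt}
Let $2\le r\le\infty$. Suppose that $\Phi(\omega;\cdot)$ is $\mathcal C^r$ on a ball about $0$ whose inverse radius is tempered, and that each derivative of order at most $r$ has a tempered bound there. Suppose that (\ref{lin}) is regular and that $\gamma<0$ is not an exponent. Then there is a tempered $K$ with the following properties.

(a) For $s\in Z^s(\omega)$ with $|s|<K^{-2}$, the system (\ref{nonlin}) has exactly one solution $z(\omega,s)$ with $z_0^s=s$ and $\|z\|_\gamma\le K^{-1}$. It is a $\mathcal C^r$ function of $s$, and its first two derivatives are bounded by $K^3$.

(b) The initial points $z_0(\omega,s)$ form a $\mathcal C^r$ manifold $W(\omega)$, the local stable manifold, which is tangent to $Z^s(\omega)$ at $0$.

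(c) Every solution in $\ell_\gamma$ satisfies $z_k\in W(\theta^k\omega)$ for all large $k$.

If $\Phi$ extends holomorphically to the complex ball with such bounds, then $z(\omega,\cdot)$ and $W(\omega)$ are analytic.
\end{theorem}

\begin{proof}
Write $\Phi=Ez^+-Fz-R(z,z^+)$, so that $R$ vanishes to second order. By (\ref{normal}), the system is
\[z_{k+1}^s=M_kz_k^s+g_k^s,\qquad z_k^u=N_kz_{k+1}^u+g_k^u,\qquad(g_k^s,g_k^u)=J_k^{-1}R_k(z_k,z_{k+1}).\]
By Theorem \ref{met}(b) and Lemma \ref{temper}(c), there is $\epsilon>0$ such that for $j\le k$
\[\|M_{k-1}\cdots M_j\|\le K_je^{(\gamma-\epsilon)(k-j)},\qquad\|N_j\cdots N_{k-1}\|\le K_ke^{-(\gamma+\epsilon)(k-j)}.\]
For $z\in\ell_\gamma$ the vector $N_j\cdots N_{k-1}z_k^u$ tends to $0$ as $k\to\infty$. So in $\ell_\gamma$ the system with $z_0^s=s$ is equivalent to
\[z_k=M_{k-1}\cdots M_0s+\sum_{0\le j<k}M_{k-1}\cdots M_{j+1}g_j^s+\sum_{j\ge k}N_k\cdots N_{j-1}g_j^u.\]
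We write this as $z=\mathcal Ls+\mathcal G\mathcal R(z)$, where $\mathcal R(z)_k=R_k(z_k,z_{k+1})$.

For any tempered $K$, the function $\sup_{k\ge0}K_ke^{\gamma k/2}$ is tempered. The bounds above therefore show that $\mathcal L:Z^s\to\ell_\gamma$ and $\mathcal G:\ell_{3\gamma/2}\to\ell_\gamma$ have tempered norms. The map $\mathcal R$ is defined on a ball of $\ell_\gamma$ with tempered inverse radius. There its $k$th component, and each derivative of that component, is bounded by $K_ke^{2\gamma k}$, with $K$ depending on the order. Since $K_ke^{\gamma k/2}\to0$, the finite truncations of $\mathcal R$ converge uniformly with their derivatives as maps into $\ell_{3\gamma/2}$. So $\mathcal N=\mathcal G\mathcal R$ is $\mathcal C^r$, with $\mathcal N(0)=0$ and $D\mathcal N(0)=0$.

Choose a tempered $K$ such that $\|\mathcal L\|\le K/2$, and such that $\mathcal N$ is defined with $\|D^2\mathcal N\|\le K/2$ on $\|z\|_\gamma\le K^{-1}$. For $|s|<K^{-2}$ the map $z\mapsto\mathcal Ls+\mathcal N(z)$ sends this ball into its interior and is a $\frac12$-contraction. By the implicit function theorem its fixed point is $\mathcal C^r$ in $s$, with $\|Dz\|\le K$, $\|D^2z\|\le K^3$ and $Dz(0)=\mathcal L$. This proves (a) and (b).

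A solution in $\ell_\gamma$, shifted by $k$, has norm at most $e^{\gamma k}\|z\|_\gamma$. Since $K$ and the projections are tempered, (a) applies to it at $\theta^k\omega$ for large $k$. This is (c). In the holomorphic case the same iteration converges uniformly for complex $s$.
\end{proof}

Reversing time gives the local unstable manifold.

\section{Some Properties of the Exponents}

\subsection{The Regularity Condition}

If $E=I$, then $L_0=0$ and $\Gamma_p=\Lambda^pF$. So every map is regular, and its exponents are the usual ones.

For constant matrices we have, again by continuity from the invertible case,
\[\det(\mu E-F)=\sum_p(-1)^p\mu^{d-p}\operatorname{tr}\Gamma_p.\]
If the system is not regular, every $\Gamma_p$ is nilpotent and this polynomial vanishes. If it is regular, Theorem \ref{met} makes the polynomial a nonzero multiple of $\det(\mu N-I)\det(\mu I-M)$. So regularity is that of the matrix pencil, and the exponents are the numbers $\log|\mu|$ for its eigenvalues, including $0$ and $\infty$. The setting of \cite{Na03} is the case where $\Omega$ is a point.

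The condition cannot be omitted, even for bounded coefficients. Take $d=1$, $E_k=\min(1,e^{-y_k})$ and $F_k=\min(1,e^{y_k})$, with independent Cauchy variables $y_k$. Then $k^{-1}\log|z_k/z_0|$ is the average of $y_0,\dots,y_{k-1}$, which has no limit in $[-\infty,\infty]$.

\subsection{Hamiltonian Eigenstructure}

The next theorem extends the pairing of the eigenvalues $\mu$ and $1/\mu$ in \cite{Na03}.

\begin{theorem}
Let $A_k$, $G_k$, $Q_k$ be stationary ergodic $n\times n$ matrices whose norms have integrable $\log^+$, with $G_k$ and $Q_k$ symmetric and nonnegative definite. Then
\[x_{k+1}=A_kx_k-G_k\lambda_{k+1},\qquad\lambda_k=Q_kx_k+A_k'\lambda_{k+1}\]
is regular, and $\chi_j=-\chi_{2n+1-j}$.
\end{theorem}

\begin{proof}
Impose $x_0=0$ and $\lambda_k=0$. The unknowns $x_k$ and $\lambda_0$ each occur in one equation, with coefficient $\pm I$. The other equations have the form $\mathbf Dx+\mathbf G\lambda=0$ and $\mathbf Qx-\mathbf D'\lambda=0$, with $\mathbf D$ unit triangular and $\mathbf G,\mathbf Q\ge0$. Their determinant has modulus $\det(I+\mathbf D^{-1}\mathbf G\mathbf D'^{-1}\mathbf Q)\ge1$. By (P3), $L_n\ge0$.

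If the $A_j$ are invertible, the transfer matrix is symplectic, so $\|\Gamma_p^{(k)}\|=\|\Gamma_{2n-p}^{(k)}\|$. By continuity this holds in general. Hence $L_p=L_{2n-p}$.
\end{proof}

\section{Application to the Dynamic Programming Equations}

Let $f:\R^n\times\R^m\to\R^n$ and $l:\R^n\times\R^m\to\R$ be smooth. In this section smooth may be read throughout as $\mathcal C^\infty$, or throughout as real analytic. Let $\cU=[-1,1]^m$ and assume that
\begin{equation}\label{contract}
\Big\|\frac{\partial f}{\partial x}\Big\|\le a\ \text{ on }\R^n\times\cU,\qquad0<a<1.
\end{equation}
After a linear change of state this covers every variational problem $\sum L(y_k,\dots,y_{k+q})$ with $y_k\in\cU$, since $f$ is then a nilpotent shift. The dynamics, running cost and Hamiltonian are
\[x_{k+1}=f(x_k,u_k),\qquad l_k(x,u)=l(x,u)+\xi_k'u,\qquad H_k=(\lambda^+)'f(x,u)+l_k(x,u).\]
The prices $\xi_k^i$, for $k\in\Z$ and $1\le i\le m$, are independent with a common density of total variation $\nu<\infty$. Uniform and Gaussian laws of any positive variance qualify. We take $\omega=(\xi_k)$, and $\theta$ is the shift. Let $V_{k,T}(x)$ be the minimum of $\sum_{k\le j<T}l_j(x_j,u_j)$ over $u_j\in\cU$, given $x_k=x$.

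By (\ref{contract}), each $u\in\cU^\Z$ determines a unique bounded state sequence, and a unique bounded costate sequence with $\lambda_k=\partial_xH_k(x_k,u_k,\lambda_{k+1})$. If $w\in\cU^\Z$ differs from $u$ at finitely many times, the difference of their total costs converges absolutely. We denote it by $\cE(w,u)$, and call $u$ \emph{minimal} if $\cE(w,u)\ge0$ for all such $w$.

For a minimal $u^*$ put $z_k^*=(x_k^*,\lambda_k^*,u_k^*)$. Let $\Pi_k$ project onto the \emph{free} coordinates, those with $|u_k^{*i}|<1$. Then $z^*$ solves the Pontryagin system
\begin{equation}\label{pmp}
\begin{gathered}
x^+=f(x,u),\qquad\lambda=\partial_xH_k(x,u,\lambda^+),\\
\Pi_k\,\partial_uH_k(x,u,\lambda^+)+(I-\Pi_k)(u-u_k^*)=0.
\end{gathered}
\end{equation}
The control cannot in general be eliminated from (\ref{pmp}), and $u^+$ does not occur in it.

\begin{theorem}\label{dpethm}
Under these assumptions the following hold almost surely, for every $k$.

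(a) There is exactly one minimal sequence $u^*$. The optimal cost
\[\pi_k(x)=\lim_{T\to\infty}\big[V_{k,T}(x)-V_{k,T}(0)\big]\]
exists and, with a constant $e_k$, solves the DPE
\begin{equation}\label{dpe}
\pi_k(x)+e_k=\min_{u\in\cU}\big\{l_k(x,u)+\pi_{k+1}(f(x,u))\big\}.
\end{equation}

(b) The linearization of (\ref{pmp}) along $z^*$ is regular. It has $n$ negative exponents and $n+m$ positive ones.

(c) There is a tempered $K$ such that, for $|x-x_k^*|<1/K_k$, the minimizer $\kappa_k(x)$ in (\ref{dpe}) is unique and $\pi_k$ and $\kappa_k$ are smooth. The points $(x,\nabla\pi_k(x),\kappa_k(x))$ form a neighborhood of $z_k^*$ in the local stable manifold of (\ref{pmp}).

(d) There is an open subset of $\R^n$, with complement of Lebesgue measure zero, on which the minimizer $\kappa_k$ is unique and $\pi_k$ and $\kappa_k$ are smooth.
\end{theorem}

Part (a) is preparatory, and is of the same kind as the results of \cite{EKMS} and \cite{IKZ}. Constant prices would not suffice even for (a). If $f=u$ and $l_k=(x+u)^2+\xi u$ with $\xi$ small, then $u_k=-\xi/8+(-1)^kt$ is minimal for every small $t$.

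For the proof fix a closed ball $X$ about $0$, as large as we please, with $f(X\times\cU)\subset\operatorname{int}X$. Constants $C$ and $c>0$ depend only on $f$, $l$, $X$ and the law of the prices. Every $V_{k,T}$ is Lipschitz on $X$ with constant $C_V=\max_{X\times\cU}|\partial_xl|/(1-a)$.

The gradient of the total cost with respect to $u_k$ is $\partial_uH_k(x_k,u_k,\lambda_{k+1})$. Differentiating the recursions for $x$ and $\lambda$ and using (\ref{contract}) shows that $\partial x_k/\partial u_j$ and $\partial\lambda_k/\partial u_j$ are $O(a^{|k-j|})$. So the Hessian $\cH$ of the total cost satisfies
\begin{equation}\label{hess}
\|\cH_{jk}\|\le Ca^{|j-k|}.
\end{equation}
The same bound holds for the mixed derivative in $u_k$ and an initial state given at a time $j\le k$. None of these bounds involves the prices.

\subsection{Quadratic Growth}

Given positive weights $\eta=(\eta_k)$, we say that $u$ \emph{has growth} $\eta$ if $\cE(w,u)\ge\frac12\sum\eta_k|w_k-u_k|^2$ whenever $w$ differs from $u$ at finitely many times. If $2\nu\eta_k<1$ for all $k$, then
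\begin{equation}\label{prob}
\PP(\text{some }u\text{ has growth }\eta)\ge\prod_k(1-2\nu\eta_k)^m.
\end{equation}
To see this, set the controls outside $[-R,R]$ to zero and apply Lemma \ref{abp}. By Fatou's lemma, with at least the stated probability its conclusion holds for infinitely many $R$. Any limit point of the resulting sequences in the compact space $\cU^\Z$ has growth $\eta$.

\begin{lemma}\label{cacc}
Let $u$ have growth $\eta$. Define an interval $I$ and numbers $d_k$ in one of three ways.
\begin{enumerate}
\item $I=\Z$ and $d_k=|v_k-u_k|$, where $v$ is minimal.
\item $I=[s,T)$, and $v$ is optimal on $I$ for an initial state in $X$ and a $C_V$-Lipschitz terminal cost. Here $d_k=|v_k-u_k|$ on $I$ and $d_k=1$ off $I$.
\item $I=\Z$ and $d_k=|\delta_k|$. Here $\delta$ grows subexponentially and vanishes in the coordinates where $|u_k^i|=1$, and $\cH\delta$ vanishes in the other coordinates, with $\cH$ evaluated at $u$.
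\end{enumerate}
Put $D_i=\sum_ka^{|k-i|}d_k^2$. Then, with $C$ independent of $\eta$,
\begin{equation}\label{caccineq}
\sum_{i\le k<j}\eta_kd_k^2\le C(D_i+D_j)\qquad\text{for all }i<j\text{ in }I.
\end{equation}
\end{lemma}

\begin{proof}
Let $S=[i,j)$. Factoring $a^{|k-q|}$ through $i$ or $j$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{cross}
\sum_{k\in S,\,q\notin S}a^{|k-q|}d_kd_q\le C(D_i+D_j).
\end{equation}
In the first two cases extend $v$ by $u$ off $I$ and put $\delta=v-u$. In all cases let $\delta_S$ equal $\delta$ on $S$ and zero elsewhere.

In the first two cases consider $\cE(u+\delta_S,u)+\cE(v-\delta_S,v)$. It is the integral over $t\in[0,1]$ of $\delta_S$ paired with the difference of the gradients at $u+t\delta_S$ and $v-(1-t)\delta_S$. These sequences differ by $\delta-\delta_S$. By (\ref{hess}) and (\ref{cross}) the sum is at most $C(D_i+D_j)$. Its first term is at least $\frac12\sum_S\eta_kd_k^2$.

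In case (1) its second term is nonnegative. In case (2), replacing $v$ by $v-\delta_S$ does not lower the finite horizon cost. That change of cost differs from $\cE(v-\delta_S,v)$ in two ways. The different initial state contributes $O(a^{i-s})$. The terminal cost and the cost after time $T$ contribute $O(a^{T-j})$, because $x_T$ moves by at most that order. Both errors are $O(D_i+D_j)$, since $d_k=1$ off $I$.

In case (3) the gradient at $u$ vanishes in the direction $\delta_S$. So growth gives $\sum_S\eta_kd_k^2\le\delta_S'\cH\delta_S=-\delta_S'\cH(\delta-\delta_S)$, and (\ref{cross}) applies.
\end{proof}

For an integer $h\ge1$ put
\[I_t=[t,t+h),\qquad\eta_k^t=\frac{a^{\dist(k,I_t)}}{4\nu},\qquad U_t=\sum_ka^{\dist(k,I_t)}d_k^2,\]
where intervals consist of integers. Call $t$ \emph{good} if some $u$ has growth $\eta^t$. By (\ref{prob}) this has a probability $p_h>0$, so good times have density $p_h$ in both directions. Averaging over $I_t$ gives
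\begin{equation}\label{avg}
\min_{i\in I_t}D_i\le\frac{2U_t}{(1-a)h}.
\end{equation}

We can now prove uniqueness. As in \cite{AW90}, it rests on the bounded cost of passing from one minimizer to another. By (\ref{prob}), almost surely some $u^*$ has growth $(\epsilon a^{|k|})$ for some $\epsilon>0$. Let $v$ be any minimal sequence and put $d_k=|v_k-u_k^*|$. At a good time $t$, compare each of $v$ and $u^*$ with a sequence of growth $\eta^t$, and let $i\to-\infty$ and $j\to\infty$ in (\ref{caccineq}). The right side is bounded, so $U_t\le C$ with $C$ independent of $h$. Since $h$ is arbitrary, (\ref{avg}) gives $\liminf D_i=0$ as $i\to+\infty$ and as $i\to-\infty$. Now (\ref{caccineq}) for $u^*$ gives $v=u^*$.

Minimality is a closed condition on $(\omega,u)$, so $u^*$ is measurable, and it is stationary by uniqueness. At each good time $t$, the sequence of growth $\eta^t$ must be $u^*$. From now on $\cH$ is the Hessian at $u^*$.

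\begin{lemma}\label{decay}
There are $h$, $c>0$ and a tempered $K$ such that, in each case of Lemma \ref{cacc} with $u=u^*$ and $[-R,R]\subset I$,
\[d_0^2\le Ke^{-2cR}\sup_{|t|\le R}U_t.\]
\end{lemma}

\begin{proof}
Let $t^-<t<t^+$ be good times at least $2h$ apart, with $I_{t^\pm}\subset I$. Choose $i\in I_{t^-}$ and $j\in I_{t^+}$ as in (\ref{avg}). By (\ref{caccineq}), the terms of $U_t$ with $i\le k<j$ total at most $C(U_{t^-}+U_{t^+})/h$. For $k<i$ we have $\dist(k,I_t)\ge h+\dist(k,I_{t^-})$, and likewise with $t^+$ for $k\ge j$. Fixing $h$ large, we obtain
\[U_t\le(C/h+a^h)(U_{t^-}+U_{t^+})\le\tfrac12\max(U_{t^-},U_{t^+}).\]

Let $\tau(\omega)$ be the least number such that, for every $q\ge0$, each of $[0,q)$ and $[-q,0)$ contains at least $p_hq/2-\tau$ good times. It is finite, and $|\tau\circ\theta-\tau|\le1$. So $e^\tau$ is tempered by Lemma \ref{temper}.

The first good time $t_0\ge0$ is at most $2\tau/p_h$. Starting from $t_0$, select good times at least $2h$ apart, greedily in both directions. Within $[-R,R-h]$ we find at least $p_hR/(4h)-C(1+\tau)$ on each side. We iterate the last inequality that many times and use $d_0^2\le a^{-t_0}U_{t_0}$. If this number is not positive, we use $d_0^2\le U_0$ instead. The lemma follows with $K=e^{C(1+\tau)}$.
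\end{proof}

In case (2) the numbers $U_t$ are bounded by a constant. Decrease $c$ so that $ae^c<1$. Then stationarity, (\ref{contract}) and Lemma \ref{temper}(b) give
\begin{equation}\label{turn}
|v_k-u_k^*|+|x_k-x_k^*|\le K_ke^{-c\min(k-s,\,T-k)},\qquad s\le k<T.
\end{equation}

To finish (a), let $\tilde T>T$ and $j=\lfloor T/2\rfloor$, and put $g=V_{j,T}-V_{j,\tilde T}$. By the optimality principle, $V_{0,T}(x)-V_{0,\tilde T}(x)$ lies between the values of $g$ at the points reached at time $j$ by two optimal trajectories from $x$, one for each horizon. By (\ref{turn}) it is within $CK_je^{-cj}$ of $g(x_j^*)$, uniformly on $X$. So the limit $\pi_0$ exists uniformly on $X$. Equation (\ref{dpe}) follows from the finite horizon recursion. Note that $\pi_k$ is $C_V$-Lipschitz on $X$ and depends only on $(\xi_j)_{j\ge k}$.

\subsection{Nondegeneracy}

Let $b(\omega)$ be the largest $b\le1$ such that $u^*$ has growth $(ba^{|k|})$. Then
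\begin{equation}\label{site}
b_k|w_k-u_k^*|^2\le2\cE(w,u^*),\qquad b_k|\delta_k|^2\le\delta'\cH\delta.
\end{equation}
The second inequality holds for finitely supported $\delta$ in the free coordinates. By (\ref{hess}) it extends to square summable such $\delta$. We also need the margin of strict complementarity,
\[\mu(\omega)=\min\Big\{1,\ \min_i\Big(1-|u_0^{*i}|+\big|\partial_{u^i}H_0(x_0^*,u_0^*,\lambda_1^*)\big|\Big)\Big\}.\]

\begin{lemma}\label{margin}
$\PP(b<t)+\PP(\mu<t)\le Ct$. Hence $\log b$ and $\log\mu$ are integrable, and $1/b$ and $1/\mu$ are tempered.
\end{lemma}

\begin{proof}
The bound for $b$ follows from (\ref{prob}). For $\mu$, let $t<\frac12$ and set the controls outside $[-R,R]$ to zero. Fix all prices except $s=\xi_0^i$, and write $\cE_s(u)=\cE(u,0)$. Let $\Sigma$ be the set of $s$ for which some minimizer has $u_0^i>1-t$ and $|\partial\cE_s/\partial u_0^i|<t$.

Let $s<\tilde s$ lie in $\Sigma$, with such minimizers $u$ and $\tilde u$. Obtain $w$ from $u$ by lowering $u_0^i$ by $2t$. Then
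\[\cE_s(w)\le\cE_s(u)+Ct^2\le\cE_s(\tilde u)+Ct^2,\qquad\cE_{\tilde s}(\tilde u)\le\cE_{\tilde s}(w).\]
Adding gives $(\tilde s-s)(\tilde u_0^i-w_0^i)\le Ct^2$. As $\tilde u_0^i-w_0^i\ge t$, the diameter of $\Sigma$ is at most $Ct$. The density is bounded, so $\PP(\xi_0^i\in\Sigma)\le Ct$. The endpoint $-1$ is treated in the same way. As $R\to\infty$ every limit point of the minimizers is minimal, so they converge to $u^*$. Fatou's lemma completes the proof.
\end{proof}

\subsection{Hyperbolicity}

We prove (b). In the variables $z_k-z_k^*$ the system (\ref{pmp}) has the form (\ref{nonlin}) with $d=2n+m$. Its derivatives are bounded uniformly in $\omega$, because the prices enter only as additive constants. Let $(\delta x_k,\delta\lambda_k,\delta u_k)$ be the linearized variables. If $\delta u_k=0$ for $k\ge T$, the bounded solution of the linearized state and costate equations has $\delta\lambda_T=P_T\delta x_T$ with $\|P_T\|\le C$. Let $Y_T$ be the $n$-dimensional space $\{\delta\lambda=P_T\delta x,\ \delta u=0\}$.

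\emph{Regularity.} Consider the linearized equations on $[0,T)$ with $\delta x_0=0$ and final point in $Y_T$. The state and costate equations are unit triangular in $\delta x_1,\dots,\delta x_T,\delta\lambda_{T-1},\dots,\delta\lambda_0$. Eliminating these unknowns leaves $\Pi\cH\delta u+(I-\Pi)\delta u=0$ on $[0,T)$. So the determinant is, up to sign, the principal minor of $\cH$ on the free coordinates in $[0,T)$.

Each Cholesky pivot of this minor is a minimum of $\delta'\cH\delta$ over vectors with one specified coordinate of some $\delta_k$ equal to $1$. By (\ref{site}) it is at least $b_k$. Since $b\le1$, the minor is at least $\prod_{0\le k<T}b_k^m$. By (P3),
\[L_{n+m}\ge m\int\log b\,d\PP>-\infty.\]

\emph{No zero exponent.} If $0$ were an exponent, Theorem \ref{met}(c) would give a nonzero solution on $\Z$ of subexponential growth. By (\ref{contract}), its components $\delta x$ and $\delta\lambda$ are the variations of the state and costate induced by $\delta=\delta u$. The remaining equation says that $\delta$ is as in case (3) of Lemma \ref{cacc}. Letting $R\to\infty$ in Lemma \ref{decay}, centered at any time, gives $\delta=0$. So the solution vanishes, a contradiction.

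Fix $\gamma\in(-c/2,0)$ such that $e^\gamma>a$ and $[\gamma,0]$ contains no exponent. Let $Z^s$ and $Z^u$ be given by Theorem \ref{met}.

\emph{Dimensions.} A vector $z\in Z^s$ starts an exponentially decaying forward solution. Let $\delta$ be its control part, extended by zero. The equations give $\Pi_k(\cH\delta)_k=O(a^k|\delta x_0|)$ for $k\ge0$. Put $\sigma=\sum a^k|\delta_k|$. Then $\delta'\cH\delta\le C|\delta x_0|\sigma$, while (\ref{site}) gives $\sigma^2\le(\sum_{k\ge0}a^kb_k^{-1/2})^2\,\delta'\cH\delta$. So $\sigma\le K|\delta x_0|$. Since $|\delta\lambda_0|\le C(|\delta x_0|+\sigma)$, we get
\begin{equation}\label{slope}
|z|\le K|\delta x_0|\qquad\text{for }z\in Z^s.
\end{equation}
In particular $\dim Z^s\le n$.

A vector $z\in Z^u\cap Y_0$ ends an exponentially decaying backward solution. Extend its control part $\delta$ by zero for $k\ge0$. By the definition of $Y_0$, the state and costate parts are the variations induced by $\delta$. So $\Pi_k(\cH\delta)_k=0$ for $k<0$, and $\delta'\cH\delta=0$. By (\ref{site}), $\delta=0$ and hence $z=0$. Thus $\dim Z^u\le n+m$. The two dimensions add up to $2n+m$, which proves (b).

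\subsection{The Stable Manifold and the Optimal Cost}

We prove (c), and by stationarity we may take $k=0$. Let $x\in X$ with $r=|x-x_0^*|\le1$. Let $(x_k,v_k)$ be any trajectory from $x$ obtained by choosing a minimizer in (\ref{dpe}) at each step. Let $\lambda_k$ be its bounded costate and $z_k=(x_k,\lambda_k,v_k)$.

The trajectory is optimal on each $[0,T)$ for the terminal cost $\pi_T$. So (\ref{turn}) holds with right side $K_ke^{-ck}$. Varying one control and letting $T\to\infty$ shows that $v_k$ satisfies the first order conditions on $\cU$, with gradient $\partial_uH_k(x_k,v_k,\lambda_{k+1})$.

Started from $x$, the controls $v$ and $u^*$ both lead to states within $o(1)$ of $x_T^*$. So on $[0,T)$ the running cost of $v$ exceeds that of $u^*$ by at most $o(1)$. Moving the initial state to $x_0^*$ changes each cost by $O(r)$. If $w$ equals $v$ on $[0,T)$ and $u^*$ elsewhere, it follows that $\cE(w,u^*)\le Cr+o(1)$. By (\ref{site}), $|v_k-u_k^*|\le(Cr/b_k)^{1/2}$. The geometric mean of this bound and (\ref{turn}) is at most $K_kr^{1/4}e^{-ck/2}$. By the choice of $\gamma$ and the recursions for the state and costate,
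\begin{equation}\label{close}
\|z-z^*\|_\gamma\le Kr^{1/4}.
\end{equation}

Now $\sup_{k\ge0}e^{\gamma k}/\mu_k$ is tempered. So there is a tempered $K$ such that, if $r<1/K$, every $v_k$ and its gradient are within $\mu_k/2$ of those of $u^*$. In a free coordinate $v_k^i$ is then interior, so the gradient vanishes. In any other coordinate the gradient is nonzero, so $v_k^i=u_k^{*i}$. Therefore $z$ solves (\ref{pmp}). After enlarging $K$, (\ref{close}) and Theorem \ref{smt}(a) give $z-z^*=z(\omega,s)$, where $|s|$ is at most a tempered multiple of $r^{1/4}$.

Consider the map that sends $s$ to the $x$-component of $z_0(\omega,s)$. By (\ref{slope}) its derivative at $0$ has a tempered inverse, and its second derivative is tempered. So it is a smooth diffeomorphism on a ball with tempered inverse radius, and its image contains such a ball. Enlarging $K$ once more, we conclude that for $r<1/K$ the point $x$ determines $s$. Hence it determines $\lambda_0=\lambda_0(x)$ and $v_0=\kappa_0(x)$, and both are smooth functions of $x$.

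Finally, let $y_k$ be the trajectory from $y$ under the controls $v$. Iterating (\ref{dpe}) gives
\[\pi_0(y)-\pi_0(x)\le\sum_{k\ge0}\big[l(y_k,v_k)-l(x_k,v_k)\big].\]
At $y=x$ the right side vanishes and has gradient $\lambda_0(x)$. So the Lipschitz function $\pi_0$ has gradient $\lambda_0(x)$ wherever it is differentiable. It is therefore smooth, with $\nabla\pi_0=\lambda_0$. This proves (c). In particular the stable manifold projects near $z_0^*$ to a Lagrangian submanifold of the $(x,\lambda)$ space.

\subsection{Smoothness Almost Everywhere}

We prove (d) for $k=0$. Fix $x\in\operatorname{int}X$. Let $O_T$ be the largest open set on which $\pi_T$ is smooth. The distance in (\ref{turn}) decays exponentially, while the radius in (c) decays at most subexponentially. So almost surely there is a $T$ such that every optimal trajectory from $x$ has $x_T\in O_T$.

Fix $T$ and the prices $(\xi_j)_{j\ge T}$. They determine $\pi_T$ and $O_T$. For $w\in\cU^T$ and its trajectory from $y$, put
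\[g(y,w)=\sum_{0\le j<T}l(y_j,w_j)+\pi_T(y_T).\]
With $\xi=(\xi_0,\dots,\xi_{T-1})$, the function $\pi_0(y)$ equals $\min_w[g(y,w)+\xi'w]$ up to a constant.

Letting the weights tend to zero in Lemma \ref{abp} shows that, almost surely, the minimum for $y=x$ is attained at a unique point $\bar w$ with quadratic growth. Suppose that $x_T\in O_T$, so that $g$ is smooth near $(x,\bar w)$. As in \cite{SR79}, strict complementarity can fail only if $\xi=-\partial_wg(x,\bar w)-\zeta$, with $\bar w$ in an open face of the cube and $\zeta$ in a proper face of the normal cone there. Such $\xi$ lie in finitely many smooth images of manifolds of dimension less than $mT$, so they form a null set.

Outside these null sets, all minimizers for $y$ near $x$ are near $\bar w$ and have the same active coordinates. The Hessian in the free coordinates is positive definite. By the implicit function theorem the minimizer is unique and smooth in $y$. So $\pi_0$ and $\kappa_0$ are smooth near $x$.

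Integrating over the later prices and taking the union over $T$, we see that for each fixed $x$ this conclusion holds almost surely. It is a measurable condition on $(\omega,x)$, since it can be tested on rational balls by bounds on finite differences. By Fubini's theorem, almost surely it holds for almost every $x\in X$. The set where it holds is open, and $X$ is arbitrarily large. This completes the proof of Theorem \ref{dpethm}. \qed

\end{document}
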